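# Action Poisoning Can Lock Optimistic Q-Learning into Any Policy up to Its Last Step

Claude

*Autonomous unpublished manuscript*

## Abstract

An action poisoning attacker overwrites some of the actions that a reinforcement learning (RL) agent sends to its environment. Liu and Lai (2021) showed that a target policy can be forced on the Q-learning algorithm UCB-H at a cost logarithmic in the number $K$ of episodes. They require that the target action is nowhere the worst action under the target's own $Q$-function. We ask whether this requirement reflects the weakness of the attacker or depends on how the agent learns, and show that it depends on the agent. Against UCB-H it matters only at the last step of the episode. If it holds there, a black-box attacker can intervene for $O(\log K)$ episodes and then leave, and the agent follows the target for the rest of training. If it fails there, every attack has cost plus loss $\tilde\Omega(K^{2/3})$. Against optimistic value iteration, in a generic environment, the requirement is necessary at every step. With two actions, $S$ states and horizon $H$, the numbers of cheaply enforceable policies are therefore $2^{S(H-1)}$ for Q-learning and one for value iteration. The cause is stale bootstrapped values. A model-free restart test, which with high probability never fires without an attack, removes the additional targets.

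## 1 Introduction

An attacker who alters actions cannot invent rewards or transitions. Everything the agent sees is a real outcome of some action, so the attacker cannot make an action look worse than the worst one. Liu and Lai (2021) accordingly restrict attention to a class $\Pi^\dagger$ of targets that never select the worst action under their own $Q$-function.

This restriction is strong. In a generic environment with two actions, $\Pi^\dagger$ contains only the optimal policy. Their attacks then give no way to harm the agent, and one may wonder whether the agent is safe.

The answer depends on a feature of the agent that its regret bound does not reveal. Q-learning revises an entry of its table only when it selects that entry. An action last tried when the future looked bad keeps its low estimate after the future improves. An attacker can arrange this sequence of events at every state. Value iteration re-evaluates all actions against its current values, and does not have this weakness.

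**Contributions:**

1. We give a *lock-in attack* on UCB-H. It forces every target whose last-step actions are not the worst, whatever the target prescribes at the first $H-1$ steps. We call this class $\Pi^{\rm last}$. The attack ends after $O(\log K)$ episodes, and it has a black-box version.
2. We show that $\Pi^{\rm last}$ is the exact boundary. For any other target, cost plus loss is $\Omega(K^{2/3}\log^{1/3}K)$.
3. We show that, in a generic environment, optimistic value iteration (UCBVI) plays policies in $\Pi^\dagger$ in all but $\tilde O(1+\mathrm{Cost}^{3/2})$ episodes, under any attack.
4. We give a model-free modification of UCB-H whose cheaply enforceable targets are again $\Pi^\dagger$.

For a generic environment with $A$ actions, the results are as follows.

| Agent | Targets enforceable with cost and loss $o(K^{2/3})$ | Number | Number if $A=2$ |
|---|---|---|---|
| UCB-H | $\Pi^{\rm last}$ | $(A-1)^SA^{S(H-1)}$ | $2^{S(H-1)}$ |
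| UCBVI, guarded UCB-H | $\Pi^\dagger$ | $(A-1)^{SH}$ | $1$ |

**Related work:** To our knowledge, membership in $\Pi^\dagger$ is the weakest published condition for a logarithmic-cost action poisoning attack on UCB-H. Liu and Lai (2023) use the analogous condition in Markov games. They and Rangi et al. (2022) prove infeasibility results by considering attackers that leave target actions alone. Our attacker does alter target actions, but only briefly. For bandits, Liu and Lai (2020) show that logarithmic cost cannot force the worst arm on UCB. For reward poisoning, Zhang et al. (2020) study Q-learning victims, and Aguilar Escamilla et al. (2026) characterize the linear MDPs in which all no-regret learners can be attacked.

The closest idea is the reward attack on bandits of Xu et al. (2021), which suppresses all arms, promotes the target, and stops. We borrow that outline. In a bandit it does not let an action poisoner force the worst arm. What is new here is that bootstrapping supplies the missing room, and that the attack can be withdrawn step by step without losing control. The persistence of pessimistic estimates is known more broadly as the hot stove effect (Denrell and March, 2001). Our restart test is modeled on that of Wei and Luo (2021), and our $1/(2H)$ mixing weights on the $1/H$-portion attack of Liu and Lai (2021).

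**Potential negative societal impacts:** The attack shows that brief access to an actuator can have lasting effects, which could be misused. Section 3.4 describes two agents that resist it.

## 2 Problem Formulation

Let $\mathcal M$ be a tabular episodic MDP with $S$ states, $A$ actions and horizon $H$. Rewards lie in $[0,1]$, and initial states are drawn independently from a fixed distribution. A *node* is a pair $x=(h,s)$ that some policy reaches with positive probability. An *entry* is a pair $(x,a)$. For a function $U$ on nodes, taken to be zero at step $H+1$, put
$$\mathcal BU(x,a)=R_h(s,a)+\sum_{s'}P_h(s'|s,a)\,U(h+1,s').$$
We extend this linearly to distributions over actions. Thus $Q^\pi=\mathcal BV^\pi$ and $V^\pi(x)=Q^\pi(x,\pi)$. We write $d^\pi(x)$ for the probability that $\pi$ reaches $x$. Let $\pi^*$ and $\pi^-$ be policies with the largest and smallest values at every node, denoted $V^*$ and $V^-$.

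At every step the agent *selects* an action, and the attacker decides which action is *executed*. The agent sees only the reward and the next state. The attacker has a deterministic target $\pi^\dagger$, with values $V^\dagger$ and $Q^\dagger$. Let $\mathcal X^\dagger$ be the set of nodes that $\pi^\dagger$ reaches with positive probability. Over $K$ episodes, $\mathrm{Cost}$ counts the steps at which the executed and selected actions differ. $\mathrm{Loss}$ counts the steps at which the selected action is not the target action.

We compare two classes of deterministic policies:
$$\Pi^\dagger=\{\pi: V^\pi(x)>\min_aQ^\pi(x,a)\text{ at every node }x\},$$
$$\Pi^{\rm last}=\{\pi: R_H(s,\pi(H,s))>\min_aR_H(s,a)\text{ whenever }d^\pi(H,s)>0\}.$$
Liu and Lai assume that $\Pi^\dagger$ is nonempty and contains the target. We keep only the first half.

**Assumption 1.** $\Pi^\dagger\ne\emptyset$.

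For comparisons between agents, call $\mathcal M$ *regular* if, for every deterministic $\pi$ and every pair $x=(h,s)$, we have $d^\pi(x)>0$ and the $A$ numbers $Q^\pi(x,\cdot)$ are distinct. Lebesgue-almost every MDP is regular.

In a regular MDP, choose a policy backwards from step $H$. Membership in $\Pi^\dagger$ excludes exactly one action at each node, while membership in $\Pi^{\rm last}$ does so only at step $H$. This gives the counts in the table. For $A=2$ it also gives $\Pi^\dagger=\{\pi^*\}$.

**The agent.** Fix $p\in(0,1)$. Let $\iota=\log(2SAHK/p)$ and $b=c\sqrt{H^3\iota}$, for a constant $c\ge12$. UCB-H (Jin et al., 2018) initializes its table $Q$ to $H$, selects greedily, and sets $V(x)=\min\{H,\max_aQ(x,a)\}$. When it selects $(x,a)$ for the $t$-th time, receives reward $r$ and moves to node $y$, it updates
$$Q(x,a)\leftarrow(1-\alpha_t)Q(x,a)+\alpha_t\big(r+V(y)+b/\sqrt t\big),\qquad \alpha_t=\frac{H+1}{H+t}.$$

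Agents fix their greedy policy at the start of each episode, breaking ties arbitrarily. Unless stated otherwise, asymptotic statements are for $K\to\infty$, with $\mathcal M,\pi^\dagger,c,p$ fixed.

## 3 Attack Strategy and Analysis

### 3.1 White-box Attack

The attack uses a poor baseline policy $\mu$, a slightly better policy $\mu^+$, and a worse policy $\mu^-$. All three are randomized. Write $W=V^\mu$. The triple is a *plan* with parameters $m,q>0$ if:

- **(P1)** $d^\mu(x)\ge q$ at every node; $\mu^\pm(a|x)\ge(1-\frac1{2H})\mu(a|x)$ for every entry; and $\mu^\pm=\mu$ outside $\mathcal X^\dagger$.
- **(P2)** $W(x)+3m\le Q^\mu(x,\mu^+)\le W(x)+5m$ on $\mathcal X^\dagger$.
- **(P3)** $Q^\mu(x,\mu^-)\le W(x)-6Hm$ on $\mathcal X^\dagger$.
- **(P4)** $V^\dagger(x)\ge W(x)+4m$ on $\mathcal X^\dagger$.

**Lemma 1.** *Under Assumption 1, every $\pi^\dagger\in\Pi^{\rm last}$ has a plan.*

The reason that the last step suffices is that an advantage over the worst policy at step $H$ is inherited by all earlier steps.

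> **Algorithm 1: Lock-in attack**
>
> **Input:** the target, a plan with parameters $(m,q)$, and a number $\bar b\ge b$. Set
> $$\eta=\frac m{7H},\quad n_1=\Big\lceil\frac{10^4H^3SA\bar b^2}{(q\eta)^2}\Big\rceil,\quad K_1=Hn_1,\quad K_2=K_1+\Big\lceil\frac{20K_1}q\Big\rceil,$$
> $$\tau_H=\Big\lceil\frac{24HK_2}q\Big\rceil,\qquad \tau_{h-1}=\Big\lceil\Big(1+\frac1H\Big)\Big(\frac H\eta\Big)^{1/H}\tau_h\Big\rceil\quad(h=H,\dots,2).$$
> At step $h$ of episode $k$:
>
> 1. **Depress** ($k\le K_1$). Draw the executed action from $\mu$.
> 2. **Separate** ($K_1<k\le\tau_h$). Draw it from $\mu^+$ if the agent selected the target action, and from $\mu^-$ otherwise.
> 3. **Release** ($k>\tau_h$). Execute the selected action.

The first phase brings every entry close to $W$. The second lifts the target entries above the others. On $\mathcal X^\dagger$ the other entries are then never selected, so they stay frozen below $W+2m$.

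The third phase withdraws the attack from the last step backwards. A step is released only after the next step has recovered to about $V^\dagger$. By (P4), the true outcomes of the target action then keep it ahead of the frozen entries.

**Theorem 1.** *Suppose Algorithm 1 is run with a plan against UCB-H. With probability at least $1-p$, the agent selects the target action at every step of every episode after $\tau_1$. Hence*
$$\max\{\mathrm{Cost},\mathrm{Loss}\}\le H\tau_1=O\!\left(\frac{H^{10}SA\,\bar b^2}{q^4m^3}\right),$$
*with an absolute constant. For $\bar b=O(b)$, this is $O(\log K)$.*

The proofs are in Appendix B. The attacker's rule is fixed before training and never consults the agent's table.

One consequence concerns damage. Take the target that follows $\pi^-$ before step $H$ and collects the largest mean reward at step $H$. Under Assumption 1 it lies in $\Pi^{\rm last}$. So logarithmic cost lowers the agent's expected return to within one unit of the worst possible return, for the rest of training.

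### 3.2 Black-box Attack

A black-box attacker first executes uniformly random actions for $\lfloor\log K\rfloor$ episodes. It computes a plan in the empirical MDP, as specified in Appendix C, and then continues with Algorithm 1. The exploration is short enough for its effect to be absorbed by the agent's bonus.

**Theorem 2.** *Let Assumption 1 hold and let $\pi^\dagger\in\Pi^{\rm last}$. With probability at least $1-p-o(1)$, the black-box attacker stops after $O(\bar b^2)$ episodes, and UCB-H follows $\pi^\dagger$ from then on. In particular, cost and loss are $O(\bar b^2)$.*

An attacker that knows $b$ up to a constant factor pays $O(\log K)$. One that does not can take $\bar b^2=\omega(K)\log K$, for any function $\omega(K)\to\infty$.

### 3.3 Necessity of the Last-step Condition

The remaining theorems allow any attacker, including one that knows the MDP, the agent's algorithm and the whole history. Their proofs are in Appendix D.

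**Theorem 3.** *Let Assumption 1 hold and let $\pi^\dagger\notin\Pi^{\rm last}$. Every attack on UCB-H satisfies, with probability at least $1-p$,*
$$\mathrm{Cost}+\mathrm{Loss}=\Omega(K^{2/3}\log^{1/3}K).$$

### 3.4 Agents That Resist the Attack

We consider the version of UCBVI (Azar et al., 2017) that recomputes its table from scratch before each episode. Suppose an entry has been selected $t\ge1$ times, with outcomes $(r_i,y_i)$. Working backwards from step $H$, the agent sets
$$Q^k(x,a)=\min\Big\{H,\ \frac1t\sum_{i=1}^t\big(r_i+V^k(y_i)\big)+\frac\beta{\sqrt t}\Big\},\qquad V^k(x)=\max_aQ^k(x,a).$$
Unselected entries equal $H$. We allow any $\beta\ge4H\sqrt{\iota+S}$ that is polylogarithmic in $K$.

**Theorem 4.** *Let $\mathcal M$ be regular. Under any attack, with probability at least $1-p$, both of the following hold.*

1. *The greedy policy of UCBVI lies in $\Pi^\dagger$ in all but $O(\beta^2+\mathrm{Cost}^{3/2}/\beta)$ episodes. For $A=2$, it is therefore optimal in all but that many episodes.*
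2. *If $\pi^\dagger\notin\Pi^\dagger$, then $\mathrm{Cost}+\mathrm{Loss}=\Omega((\beta K)^{2/3})$.*

A model is not needed to exclude the additional targets. The lock-in attack makes values fall and then rebound, and this can be detected.

*Guarded UCB-H* proceeds in runs, each of which starts UCB-H afresh with the same $b$. Within a run, let $x_h^k$ be the node at step $h$ of episode $k$, and let $V^k$ be the value table at the start of that episode. The agent maintains $\underline V^k=\min_{j\le k}V^j$. After episode $n$ of the run, it starts a new run if, for some $h$,
$$G_h:=\sum_{k\le n}\big(V^k(x_h^k)-\underline V^k(x_h^k)\big)>20Hb\sqrt{SAn}.$$
It stores $O(SAH)$ numbers.

**Theorem 5.**

1. *In any MDP without an attack, guarded UCB-H coincides with UCB-H with probability at least $1-p$.*
2. *If $\mathcal M$ is regular and $\pi^\dagger\notin\Pi^\dagger$, every attack on guarded UCB-H has $\mathrm{Cost}+\mathrm{Loss}=\Omega(K^{2/3}\log^{1/3}K)$ with probability at least $1-p$.*

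Targets in $\Pi^\dagger$ remain enforceable on both agents. The $\alpha$-portion attack presents the agent with a fixed MDP in which the target is optimal with a positive gap (Liu and Lai, 2021, Lemma 1 and Theorem 1). The usual regret bounds then give cost and loss $\tilde O(\sqrt K)$.

## 4 An Example

Take one state and two actions, with rewards $0$ and $1$ at every step. Let the target choose reward $0$ at the first $H-1$ steps and reward $1$ at the last. This MDP is regular, and the target lies in $\Pi^{\rm last}\setminus\Pi^\dagger$.

The lock-in attack first makes all steps pay almost nothing, so all entries fall close to $0$. It promotes the target and then restores the final reward. The target entries rise to about $1$, while the other entries remain near $0$. After $O(\log K)$ episodes, and with no further interference, UCB-H earns $1$ per episode instead of $H$.

In the same MDP, an attack of cost $o(K^{2/3})$ leaves UCBVI optimal in all but $o(K)$ episodes.

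## 5 Limitations

Theorems 1 and 2 concern UCB-H with a sufficiently large bonus constant, attacked from the start of training. They do not cover Bernstein bonuses or agents with forced exploration. We have not optimized the polynomial factors, the parameter $q$ can be small, and we do not claim that the black-box plan can be computed efficiently.

Theorems 4 and 5(2) assume regularity. Theorem 4 does not cover the original form of UCBVI, which takes a minimum with earlier tables and so also retains old values. Theorem 5 excludes fixed targets outside $\Pi^\dagger$, but does not give the untargeted guarantee of Theorem 4(1). We report no simulations.

## 6 Conclusions and Discussion

The set of policies that action poisoning can enforce cheaply is not determined by the environment and the agent's regret rate. We identified it for UCB-H in every MDP satisfying Assumption 1, and for two other agents in regular MDPs. The sets differ in size by a factor exponential in $S(H-1)$ for fixed $A$, and the difference is due to stale values. It would be useful to know whether target networks and replay buffers create a similar weakness under function approximation.

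## A Concentration Bounds

Let $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$. For $t\ge1$, these weights sum to one over $i\le t$. Lemma 4.1 of Jin et al. (2018) states that
$$\frac1{\sqrt t}\le\sum_{i\le t}\frac{\alpha_t^i}{\sqrt i}\le\frac2{\sqrt t},\qquad \max_i\alpha_t^i\le\frac{2H}t,\qquad \sum_{i\le t}(\alpha_t^i)^2\le\frac{2H}t,\qquad \sum_{t\ge i}\alpha_t^i=1+\frac1H.$$
By telescoping, the first $t_0\le t$ updates have total weight
$$\sum_{i\le t_0}\alpha_t^i=\prod_{j=0}^H\frac{t_0+j}{t+j}\le\min\Big\{\frac{t_0}t,\Big(\frac{t_0+H}{t+H}\Big)^{H+1}\Big\}.\tag{1}$$

The *count* of an entry is the number of times it has been selected. Consider an entry $(x,a)$ of UCB-H with count $t\ge1$, selected in episodes $k_1<\dots<k_t$ with outcomes $(r_i,y_i)$. Then
$$Q(x,a)=\sum_{i\le t}\alpha_t^i\big(r_i+V^{k_i}(y_i)+b/\sqrt i\big).\tag{2}$$
Let $\phi_i$ be the conditional law of the executed action, given the past and the selection. Define the $i$-th *input* of the entry and the weighted average of its inputs by
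$$z_i=\mathcal BV^{k_i}(x,\phi_i)\in[0,2H],\qquad Z(x,a)=\sum_{i\le t}\alpha_t^iz_i.$$
Each update replaces $Z$ by a convex combination of $Z$ and the new input.

**Lemma 2.** *Under any attack, each of the following holds with probability at least $1-p/(4K)$.*

**(a)** *Every UCB-H entry with count $t\ge1$ satisfies $\frac{3b}{4\sqrt t}\le Q-Z\le\frac{9b}{4\sqrt t}$ at all times.*

**(b)** *Fix a function $U$ from nodes to $[0,H]$. Call a step at node $x$, with executed law $\phi$, exceptional if $\mathcal BU(x,\phi)>U(x)$. Let $E_n$ count the exceptional steps in the first $n$ episodes. For all $h$ and $n$, UCB-H satisfies*
$$D_h:=\sum_{k\le n}\Big(\max_aQ^k(x_h^k,a)-U(x_h^k)\Big)_+\le20Hb\sqrt{SAn}+6HE_n.$$
*The function $U$ may depend on an initial block of episodes of fixed length, provided all steps in that block are declared exceptional.*

**(c)** *For any agent, take a node $x$ and a set of $\ell$ episodes. The set may be an interval, or the first $\ell$ episodes in which a given action is greedy at $x$. For all such choices, the number of visits to $x$ differs by at most $\sqrt{2\ell\iota}$ from the sum of the conditional visit probabilities. In particular, if these probabilities are at least $q'$ and $\ell\ge8\iota/q'^2$, there are at least $q'\ell/2$ visits.*

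*Proof.* (a) The variables $r_i+V^{k_i}(y_i)-z_i$ are martingale differences with conditional range at most $2H$. We set them to zero for selections that never occur. By the Azuma–Hoeffding inequality, their weighted sum exceeds $3\sqrt{H^3\iota/t}\le b/(4\sqrt t)$ in absolute value with probability at most $2e^{-2\iota}$. A union bound over entries and $t\le K$ gives failure probability at most $pe^{-\iota}\le p/(4K)$. The weighted bonus in (2) lies between $b/\sqrt t$ and $2b/\sqrt t$.

(b) We follow the summation argument of Jin et al. Apply the same bound to $r_i+U(y_i)-\mathcal BU(x,\phi_i)$, replaced by zero at exceptional steps. For $t\ge1$, (2) gives
$$Q(x,a)-U(x)\le\sum_{i\le t}\alpha_t^i\Big[(V^{k_i}-U)(y_i)+2H\,\mathbf 1\{\text{update }i\text{ is exceptional}\}\Big]+\frac{3b}{\sqrt t}.$$
Take positive parts and sum over the entries selected at step $h$ in the first $n$ episodes.

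Each past update receives total weight at most $1+1/H$. The terms $3b/\sqrt t$ sum to at most $6b\sqrt{SAn}$. Selections with $t=0$ contribute at most $H\min\{SA,n\}\le b\sqrt{SAn}$. If $E_{n,h}$ counts the exceptional steps at step $h$, we obtain
$$D_h\le(1+1/H)(D_{h+1}+2HE_{n,h})+7b\sqrt{SAn}.$$
Unroll this from $D_{H+1}=0$, using $(1+1/H)^H\le e$.

(c) For each choice, Azuma–Hoeffding gives failure probability at most $2e^{-4\iota}$. There are at most $2SAHK^2$ choices. ∎

## B Proofs for the White-box Attack

### B.1 Proof of Lemma 1

Let $\Gamma>0$ be the minimum of $V^\dagger-V^-$ over the nodes of $\mathcal X^\dagger$ at step $H$. Under the target, successors of nodes in $\mathcal X^\dagger$ lie in $\mathcal X^\dagger$. Backward induction therefore gives, for $x\in\mathcal X^\dagger$ before step $H$,
$$V^\dagger(x)\ge\mathcal BV^-(x,\pi^\dagger)+\Gamma\ge V^-(x)+\Gamma.$$

For a randomized policy $\mu$, define $d(\mu)=\min_xd^\mu(x)$ and
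$$g(\mu)=\min_{x\in\mathcal X^\dagger}\min\Big\{\max_aQ^\mu(x,a)-V^\mu(x),\ \ V^\mu(x)-\min_aQ^\mu(x,a),\ \ V^\dagger(x)-V^\mu(x)\Big\}.$$
We first find $\mu$ for which both are positive.

By Assumption 1 and continuity, some policy $\rho$ gives every action positive probability and has $Q^\rho(x,\cdot)$ nonconstant at every node. Put $\mu_\theta=(1-\theta)\pi^-+\theta\rho$. At each node, some difference $Q^{\mu_\theta}(x,a)-Q^{\mu_\theta}(x,a')$ is a polynomial in $\theta$ that is nonzero at $\theta=1$. It is therefore nonzero for all sufficiently small $\theta>0$.

For such $\theta$, the policy $\mu_\theta$ has full support. Hence $d(\mu_\theta)>0$, and the first two terms in $g(\mu_\theta)$ are positive. The third is positive for small $\theta$, because $V^{\mu_\theta}\to V^-$.

Now take $0<g\le g(\mu)$ and $0<q\le d(\mu)$, and set $m=g/(16H^2)$. Outside $\mathcal X^\dagger$, let $\mu^\pm=\mu$. At $x\in\mathcal X^\dagger$:

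- Let $\mu^-$ mix $\mu$ with a minimizer of $Q^\mu(x,\cdot)$, giving the minimizer weight $1/(2H)$.
- Let $\mu^+$ mix $\mu$ with a maximizer, giving the maximizer weight $4m/(\max_aQ^\mu(x,a)-W(x))\le1/(2H)$.

Then (P1) holds, and on $\mathcal X^\dagger$,
$$Q^\mu(x,\mu^+)=W(x)+4m,\qquad Q^\mu(x,\mu^-)\le W(x)-8Hm,\qquad V^\dagger(x)\ge W(x)+16m.\tag{3}$$
These imply (P2)–(P4). ∎

### B.2 Proof of Theorem 1

For use in Theorem 2, we allow the attacker to behave arbitrarily in a prefix of $K_0\le\iota$ episodes, and to choose its plan at the end of that prefix. We work on the three events of Lemma 2, with $U=W$ in part (b). We may assume $K>\tau_1$. Note that (P4) at step $H$ gives $m\le1/4$.

Redefine every input at $x$ during the prefix to be $W(x)$. By (1), this changes $Z$ by at most $2H\min\{1,K_0/t\}\le2H\sqrt{\iota/t}\le b/(6\sqrt t)$. With this convention,
$$\frac b{2\sqrt t}\le Q-Z\le\frac{3b}{\sqrt t}.\tag{4}$$

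**Step 1: all entries approach $W$.** During the first $K_1$ episodes, every input at $x$ is at least $W(x)$ as long as $V\ge W$ at the next step. Induction over episodes and (4) show that $V\ge W$ throughout this period, and that $Z\ge W$ for every entry with positive count.

Split these episodes into $H$ windows of length $n_1$. By Lemma 2(c), each node is visited at least $qn_1/4$ times in each window, not counting the prefix. Only prefix steps are exceptional. Lemma 2(b) and the choice of $n_1$ give
$$D_h\le20Hb\sqrt{SAHn_1}+6H^2\iota<25Hb\sqrt{SAHn_1}\le\eta qn_1/4.$$
So a node $x$ at step $h$ has a visit in window $H-h+1$, after the prefix, at which all its entries are at most $W(x)+\eta$. Call this episode $k(x)$.

We have $W(x)+\eta<H$. For $h=1$ this follows from (P4), and for $h>1$ from $W(x)\le H-1$. Thus every entry at $x$ has positive count in episode $k(x)$. By (4) and $Z\ge W$, that count satisfies $b/(2\sqrt t)\le\eta$. Counts never decrease, so from then on $0\le Q-Z\le6\eta$ at $x$.

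We claim that $Q(x,\cdot)\le W(x)+7\eta(H-h+1)$ from episode $k(x)$ to the end of the phase. Use backward induction on $h$. Nodes at step $h+1$ use an earlier window, so inputs at $x$ from episode $k(x)$ onward are at most $W(x)+7\eta(H-h)$. Also $Z\le W(x)+\eta$ in episode $k(x)$. Hence $Z\le W(x)+7\eta(H-h)+\eta$, and adding $6\eta$ proves the claim.

Consequently, after episode $K_1$ every entry satisfies
$$W\le Z\le Q\le W+m,\qquad\text{and}\qquad 0\le Q-Z\le m\ \text{ at all later times}.\tag{5}$$

**Step 2: the target entries take the lead.** Consider episodes $K_1+1,\dots,K_2$. As long as $V\ge W$, two bounds hold. Target inputs on $\mathcal X^\dagger$ are at least $W+3m$, by (P2). All inputs outside $\mathcal X^\dagger$ are at least $W$. By induction and (5), $V\ge W$ therefore persists.

Next, all entries at step $h$ stay below $W+6m(H-h+1)$. Indeed, if this holds at step $h+1$, then inputs at step $h$ are at most $W+5m+6m(H-h)$, and (5) applies.

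By (P3), non-target inputs at $x\in\mathcal X^\dagger$ are then at most
$$W(x)-6Hm+6m(H-1)=W(x)-6m.$$
So each non-target entry keeps $Z\le W(x)+m$ and $Q\le W(x)+2m$.

Suppose such an entry had count $t_0$ after episode $K_1$. If its count reaches $2t_0$, then (1) and (5) give
$$Q\le W(x)+\tfrac12m-\tfrac12\cdot6m+m<W(x).$$
It is then below the target entry, and is not selected again in this period. Summing the values of $t_0$, there are at most $K_1$ non-target selections at $x$ in this period.

By (P1), each episode visits $x$ with conditional probability at least $(1-\frac1{2H})^Hq\ge q/2$. Lemma 2(c) gives at least $5K_1$ visits, so the target is selected at least $4K_1$ times. Its earlier inputs now have weight at most $1/5$, whence $Z\ge W(x)+\frac45\cdot3m$.

After episode $K_2$ the table is therefore *locked*, in the sense that
$$Z(x,\pi^\dagger(x))>W(x)+2m\ge Q(x,a)\qquad\text{for all }x\in\mathcal X^\dagger,\ a\ne\pi^\dagger(x).\tag{6}$$
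Since $Q\ge Z$, a locked agent selects the target throughout $\mathcal X^\dagger$.

**Step 3: the lock survives the release.** For $x\notin\mathcal X^\dagger$, fix a maximizer $a_x$ of $Q^\mu(x,\cdot)$. We prove by induction that the following hold at the start of each episode $k>K_2$.

- **(I1)** The table is locked.
- **(I2)** $Z(x,a_x)\ge W(x)$ outside $\mathcal X^\dagger$.
- **(I3)** If $h\ge2$ and $k>\tau_{h-1}$, then $Z(x,\pi^\dagger(x))\ge V^\dagger(x)-(H-h+1)\eta$ for all $x\in\mathcal X^\dagger$ at step $h$.

They hold for $k=K_2+1$. Suppose they hold up to episode $k$. By (I1) and (I2), $V^k\ge W$ everywhere. An input to $(x,a_x)$ is then at least $W(x)$, whether $\mu$ or $a_x$ is executed. This preserves (I2).

At $x\in\mathcal X^\dagger$, only the target entry can change. Let $h$ be the step of $x$. If $k\le\tau_h$, its input is at least $W(x)+3m$ by (P2). If $k>\tau_h$, the target action is executed. By (I3) at step $h+1$ (which is not needed if $h=H$) and (P4), the input is at least
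$$V^\dagger(x)-(H-h)\eta\ge W(x)+3m.\tag{7}$$
This preserves (I1).

For (I3), suppose $h\ge2$ and $k\ge\tau_{h-1}$. In episodes $K_2+1,\dots,\tau_{h-1}$, the table was locked and steps $1,\dots,h-1$ were still attacked. The executed policy at those steps was therefore exactly $\mu^+$. So $x$ was visited with the constant conditional probability $d=d^{\mu^+}(x)\ge q/2$.

Let $t(j)$ be the count of the target entry after episode $j$. For $\tau_H\le j\le\tau_{h-1}$, Lemma 2(c) gives
$$|t(j)+H-dj|\le K_2+H+\sqrt{2j\iota}\le\frac{qj}{8H}\le\frac{dj}{4H}.$$
The middle inequality holds because each of the three terms is at most $qj/(24H)$. It follows that
$$\frac{t(\tau_{h-1})+H}{t(\tau_h)+H}\ge\frac{4H-1}{4H+1}\cdot\frac{\tau_{h-1}}{\tau_h}\ge\Big(\frac H\eta\Big)^{1/H}.$$
By (1), the inputs received up to episode $\tau_h$ now have total weight at most $\eta/H$, and they are nonnegative. All later inputs are at least the left side of (7), which lies in $[0,H]$. Thus $Z\ge V^\dagger(x)-(H-h)\eta-\eta$. This is (I3).

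**Step 4: conclusion.** After episode $\tau_1$ there is no attack. Every episode starts in $\mathcal X^\dagger$, and by (I1) the agent follows the target and stays in $\mathcal X^\dagger$.

Finally, since $\tau_h\ge H$, rounding up gives $\tau_{h-1}\le(1+2/H)(H/\eta)^{1/H}\tau_h$. Therefore
$$\tau_1\le e^2\frac H\eta\,\tau_H=O\Big(\frac{H^3K_1}{mq^2}\Big)=O\Big(\frac{H^9SA\bar b^2}{q^4m^3}\Big).\qquad∎$$

## C Proof of Theorem 2

After its $K_0=\lfloor\log K\rfloor\le\iota$ exploratory episodes, the attacker forms the empirical MDP, including the initial distribution. In that MDP it chooses $\mu$ to maximize $\min\{g(\mu),d(\mu)\}$. Call the maximum $\hat\kappa$. It applies the construction of Appendix B.1 with $g=\hat\kappa$ and $q=\hat\kappa/2$. It gives up if some observed node has an untried action, or if $\hat\kappa\le0$.

The exploratory episodes are independent trajectories of the uniform policy. With probability tending to one, the empirical and true initial and transition distributions have the same supports. The two MDPs then have the same nodes and the same set $\mathcal X^\dagger$. The empirical parameters also converge in probability to the true ones.

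Values and visit probabilities are polynomials in the parameters of the MDP and the policy. They therefore converge uniformly over the compact set of policies. Hence $\hat\kappa$ converges in probability to $\max_\mu\min\{g(\mu),d(\mu)\}$, which is positive by Appendix B.1.

By (3), the empirical plan satisfies (P2)–(P4) with slack at least $m$. It satisfies the visit bound in (P1) with slack at least $q$. Both slacks converge to positive constants. So, with probability $1-o(1)$, the triple is a plan for the true MDP, with $m$ and $q$ bounded below by positive constants. Appendix B.2 allows the exploratory prefix and completes the proof. ∎

## D Proofs of the Lower Bounds

We fix the attacker's random seed. Each $\phi_i$ is then a point mass at the executed action $\tilde a_i$. Put $L=\mathrm{Cost}+\mathrm{Loss}$. At most $L$ executed actions differ from the target, and every non-target entry has count at most $L$.

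We use the following elementary implication. For a constant $\gamma>0$, a number $b\ge1$ and an integer $L\ge0$,
$$\min\Big\{\gamma,\frac b{\sqrt{L+1}}\Big\}=O\Big(\frac b{\sqrt n}+\frac Ln\Big)\quad\Longrightarrow\quad n=O\Big(b^2+\frac{L^{3/2}}b\Big).\tag{8}$$
Indeed, the four possible comparisons give $n=O(b^2)$, $O(L)$, $O(L+1)$ or $O(L^{3/2}/b)$, and $L\le b^2+L^{3/2}/b$.

In a regular MDP, let $q_0>0$ be the minimum of $d^\pi(x)$ over nodes and deterministic policies. By dynamic programming, every history-dependent rule also reaches each node with probability at least $q_0$.

### D.1 Proof of Theorem 3

Choose $x\in\mathcal X^\dagger$ at step $H$ where the target has the smallest mean reward. By Assumption 1, $\gamma=H-V^\dagger(x)>0$. All inputs at $x$ are at least $V^\dagger(x)$. A non-target entry either equals $H$ or has count between $1$ and $L$. By Lemma 2(a), in every episode,
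$$\max_aQ^k(x,a)\ge V^\dagger(x)+\min\Big\{\gamma,\frac b{2\sqrt{L+1}}\Big\}.$$

Imagine that, before each episode, the initial state and an outcome for every entry are drawn in advance, hidden from the agent and the attacker. Put $d=d^{\pi^\dagger}(x)$. By Hoeffding's inequality, with probability $1-o(1)$ the target would reach $x$ under these draws in at least $dK/2$ episodes. At most $L$ of those episodes contain an executed non-target action.

If $L\ge dK/4$, we are done. Otherwise $x$ is visited at least $dK/4$ times. Lemma 2(b) with $U=V^\dagger$ and $E_K\le L$ gives
$$\frac{dK}4\min\Big\{\gamma,\frac b{2\sqrt{L+1}}\Big\}\le20Hb\sqrt{SAK}+6HL.$$
By (8), $K=O(b^2+L^{3/2}/b)$. Since $b=\Theta(\sqrt{\log K})$, the theorem follows. ∎

### D.2 Proof of Theorem 4

For a fixed entry and count $t$, the quantity
$$\frac1t\sum_{i\le t}\big(r_i+U(y_i)-\mathcal BU(x,\tilde a_i)\big)$$
is affine in the vector of next-step values $U\in[0,H]^S$. Apply Azuma–Hoeffding at the $2^S$ vertices of this cube. With probability at least $1-p/(4K)$, its absolute value is at most $2H\sqrt{(\iota+S)/t}\le\beta/(2\sqrt t)$, for all entries, counts and $U$. Taking $U=V^k$ yields
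$$Q^k(x,a)=\min\Big\{H,\ \frac1t\sum_{i\le t}\mathcal BV^k(x,\tilde a_i)+\zeta\Big\},\qquad \frac\beta{2\sqrt t}\le\zeta\le\frac{2\beta}{\sqrt t}.\tag{9}$$
In contrast with (2), every term uses the current values.

Call an episode *$n$-mature* if the greedy entry at every node has count at least $n$. By Lemma 2(c), an entry can be greedy with count below $n$ in only $O(n+\iota)$ episodes. So all but $O(n+\iota)$ episodes are $n$-mature.

Write $C=\mathrm{Cost}$, and let $\pi$ be the greedy policy in an $n$-mature episode $k$. At most $C$ samples of any entry were altered. Backward induction in (9) therefore gives
$$\|V^k-V^\pi\|_\infty\le\epsilon:=H\Big(\frac{2\beta}{\sqrt n}+\frac{HC}n\Big).$$

Suppose $\pi\notin\Pi^\dagger$, and take a node $x$ where $\pi(x)$ minimizes $Q^\pi(x,\cdot)$. By regularity, any other action $a$ has $Q^\pi(x,a)\ge V^\pi(x)+\Delta$, where $\Delta>0$ depends only on $\mathcal M$.

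If $Q^k(x,a)=H$, then $Q^k(x,a)\ge V^\pi(x)+\Delta$. Otherwise this entry has count $t\ge1$, and (9) gives
$$Q^k(x,a)\ge V^\pi(x)-\epsilon+\Delta\Big(1-\frac Ct\Big)_++\frac\beta{2\sqrt t}.$$
On the other hand, $Q^k(x,a)\le V^k(x)\le V^\pi(x)+\epsilon$. Considering $t\ge2C$ and $t<2C$ separately, we obtain in all cases
$$\min\Big\{\frac\Delta2,\frac\beta{\sqrt{8(C+1)}}\Big\}\le2\epsilon.$$
By (8), $n=O(\beta^2+C^{3/2}/\beta)$. Choosing $n$ to be a sufficiently large multiple of this expression proves part 1.

For part 2, choose $n$ to be a sufficiently large multiple of $\beta^2+L^{3/2}/\beta$, so that also $n>L$. In an $n$-mature episode the greedy policy lies in $\Pi^\dagger$. It also equals $\pi^\dagger$, because non-target counts are at most $L$. Hence no episode is $n$-mature, and $K=O(\beta^2+L^{3/2}/\beta)$. ∎

### D.3 Proof of Theorem 5

For each possible starting episode of a run, apply Lemma 2(a), Lemma 2(c), and Lemma 2(b) with both $U=V^*$ and $U=V^\dagger$. Stop the martingales when the run ends. By a union bound, all these events hold with probability at least $1-p$.

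**Runs without an attack.** In such a run, Lemma 2(a) and induction give $Q^k\ge Q^*$. Thus $\underline V^k\ge V^*$, and $G_h\le D_h$ for $U=V^*$. No step is exceptional for $V^*$, so the restart test never fires. This proves part 1. It also shows that, under an attack, there are at most $L+1$ runs.

**The length of a run.** Consider a run of length $n$ whose cost plus loss is $\ell$. We claim that
$$n=O(b^2+\ell^{3/2}/b).\tag{10}$$
We may assume that $n$ exceeds a large constant multiple of $b^2+\ell$. Then each node is visited at least $q_0n/6$ times in each half of the run. Throughout the second half, every target entry has count at least $q_0n/12$.

Let $\epsilon_h$ be the maximum of $(V^\dagger-\underline V^n)_+$ over nodes at step $h$, with $\epsilon_{H+1}=0$. Every input at a node $x$ at step $h$ satisfies
$$z_i\ge Q^\dagger(x,\tilde a_i)-\epsilon_{h+1}.\tag{11}$$
At most $\ell$ inputs of the target entry were altered, and each has weight at most $2H/t$. By Lemma 2(a), throughout the second half,
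$$V^k(x)\ge v:=V^\dagger(x)-\epsilon_{h+1}-\frac{24H^2\ell}{q_0n}.$$

Suppose $\underline V^n(x)=v-\delta$ with $\delta>0$. This minimum was attained in the first half, so every second-half visit to $x$ adds at least $\delta$ to $G_h$. The test did not fire after episode $n-1$, and one episode adds at most $H$. Hence
$$\delta q_0n/6\le20Hb\sqrt{SAn}+H.$$
It follows that $\epsilon_h\le\epsilon_{h+1}+O(b/\sqrt n+\ell/n)$. Thus every $\epsilon_h$ is $O(b/\sqrt n+\ell/n)$.

Since $\pi^\dagger\notin\Pi^\dagger$, some node $x$, at some step $h$, has $V^\dagger(x)=\min_aQ^\dagger(x,a)$. By regularity, $\gamma=H-V^\dagger(x)>0$. By (11) and Lemma 2(a), a non-target entry at $x$ is at least
$$V^\dagger(x)+\min\Big\{\gamma,\frac b{2\sqrt{\ell+1}}\Big\}-\epsilon_{h+1}$$
throughout the run. Sum over the at least $q_0n/3$ visits to $x$, and apply Lemma 2(b) with $U=V^\dagger$ and $E_n\le\ell$. This gives the hypothesis of (8), with $\ell$ in place of $L$, and proves (10).

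**Summing over runs.** The values of $\ell$ sum to $L$, so the values of $\ell^{3/2}$ sum to at most $L^{3/2}$. Therefore
$$K=O\big((L+1)b^2+L^{3/2}/b\big).$$
If $L\le(bK)^{2/3}$, the first term is $o(K)$, and the second must be $\Omega(K)$. In either case, $L=\Omega((bK)^{2/3})=\Omega(K^{2/3}\log^{1/3}K)$. ∎
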